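# Perceptron-Based Localization in Low Dimension: Compression Size and Worst-Case Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Perceptron-based localization algorithm of Louche and Ralaivola learns a linear classifier from a working set of cutting planes. With margin $\gamma$ this set has at most $\gamma^{-2}$ elements, yet in planar experiments it has only a handful. We ask whether low dimension improves the guarantee. Already in $\mathbb R^3$, there are samples of size $\Omega(\gamma^{-2})$ of which the algorithm keeps every example, whatever the cutting-plane oracle. This failure has a statistical cost. With the largest-error or smallest-error oracle, the worst-case expected risk from $n$ examples in dimension $d\ge3$ is
$$\Theta\big(\min\{\gamma^{-2},\ d\log(1+n/d)\}/n\big).$$
In $\mathbb R^3$ this is $\min\{\gamma^{-2},\log n\}/n$, against $O(1/n)$ for the SVM. No oracle attains the SVM rate. The results also hold for the ordinary Perceptron run to convergence.

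## I. Introduction

We show that the generalization bound which a cutting-plane Perceptron inherits from sample compression can be tight in dimension three.

We consider homogeneous linear classification and absorb each label into its example. A sample $S$ is thus a list of vectors in the unit ball of $\mathbb R^d$. It has *margin* $\gamma$ if some unit vector $w^*$ satisfies $\langle w^*,x\rangle\ge\gamma$ for all $x\in S$. We call $\langle w,x\rangle$ the *value* of $x$ at $w$, and call $x$ a *mistake* of $w$ if this value is at most $0$. The risk of $w$ under a distribution $P$ is
$$\operatorname{err}(w)=P\{x:\langle w,x\rangle\le0\}.$$

Louche and Ralaivola [1] propose to run the Perceptron on a working set only, and to request a new cutting plane each time this set is correctly classified. The cutting planes form a compression set of size at most $\gamma^{-2}$. In their planar experiments, the oracle that returns the largest error keeps at most six examples out of about a thousand, and is fairly insensitive to $\gamma$. As the SVM needs only $d$ support vectors, it is natural to ask:

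*In fixed dimension, does this algorithm compress, or at least generalize, better than the margin bound predicts?*

We give three answers.

- In $\mathbb R^3$, no oracle improves on $\gamma^{-2}$ cutting planes by more than a constant factor (Theorem 1).
- For every oracle, the worst-case risk is at least of order $\frac dn\log(1+\min\{n,\gamma^{-2}\}/d)$ (Theorem 2).
- For the two deterministic oracles of [1], the worst-case risk is, up to constants, the smaller of the compression bound and the VC bound (Theorem 3).

Dimension three is the first in which any of this happens.

### A. Related Works

The bound of $\gamma^{-2}$ updates is due to Block [2] and Novikoff [3]. Its tightness is folklore, but the usual examples do not address our question. Orthonormal vectors require dimension $\gamma^{-2}$, while two nearly opposite vectors force many updates but only two cutting planes.

Vapnik and Chervonenkis [4] turned the update bound into a risk bound of order $1/(\gamma^2n)$. Hanneke and Kontorovich [5] obtained its optimal high-probability form through stable compression. See [6] for sample compression in general and [7] for Perceptron variants viewed as compression schemes. Every consistent halfspace also obeys the VC bound $\frac dn\log(1+n/d)$ [4], [8].

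The SVM has expected risk at most $\min\{d,\gamma^{-2}\}/(n+1)$ [4], and is an optimal PAC learner of halfspaces [9]. The logarithm in the VC bound is known to be necessary for *some* consistent learners [10], [11], [12]. Those learners are designed to seek out a region that the sample has missed. We borrow their coupon-collector argument for Theorem 2; what is new is that the Perceptron can be forced to conduct this search. We know of no earlier lower bound that separates its risk from the minimax rate.

### B. Outline

Section II recalls the algorithm and the known upper bounds. Section III contains our results, and Section IV lists what remains open. The longest construction is given in the Appendix.

## II. Background

### A. Perceptron-Based Localization

**Algorithm 1** (Algorithm 3 of [1]).

1. Set $w\leftarrow0$ and $A\leftarrow\emptyset$.
2. While $w$ has a mistake in $S$:
   - (a) add to $A$ the mistake returned by the oracle;
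   - (b) while $w$ has a mistake $x\in A$, set $w\leftarrow w+x$.
3. Return $w$.

The elements of $A$ are the *cuts*. The choice in step (b) is arbitrary, provided that it does not look at examples outside $A$.

An *oracle* is any rule that returns an example of negative value when there is one. Three are studied in [1]:

- *Largest Error* returns the most negative value.
- *Smallest Error* returns the negative value closest to zero.
- *Random Error* chooses uniformly among the examples of negative value.

Ties go to the lexicographically largest example. If the only mistakes have value zero, as at $w=0$, every oracle returns the lexicographically largest of them.

The *ordinary Perceptron* has no working set and calls the oracle before each update. All proofs below apply to it unchanged, a cut being an example used in some update.

### B. Known Upper Bounds

For a fixed oracle, let $R(d,\gamma,n)$ be the supremum of $\mathbb E\operatorname{err}(w)$ over distributions on the unit ball of $\mathbb R^d$ whose support has margin $\gamma$. Here $w$ is the output on $n$ independent examples. Throughout, $c$ and $C$ denote positive absolute constants.

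**Proposition 1** ([2], [3], [4], [8]). *Algorithm 1 makes at most $\gamma^{-2}$ updates, and hence at most $\gamma^{-2}$ cuts. For each of the three oracles above,*
$$R(d,\gamma,n)\le\frac Cn\min\{\gamma^{-2},\ d\ln(1+n/d)\}.$$

*Proof.* After $k$ updates, $k\gamma\le\langle w^*,w\rangle\le\|w\|\le\sqrt k$. Each cut causes at least one update.

Now run the algorithm on $n+1$ examples. Deleting an example that is never picked leaves the run unchanged, so that example is still classified correctly. For Random Error, couple the two runs by giving the examples fresh random priorities at each call. There are therefore at most $\gamma^{-2}$ leave-one-out mistakes, and exchangeability gives $R\le\gamma^{-2}/(n+1)$.

The other bound is the VC bound for consistent classifiers. ∎

### C. Orthogonal Blocks

We will pass from dimension $3$ to dimension $d$ by placing $B\le d/3$ copies of a set in disjoint blocks of coordinates. If the set has margin $\gamma_0$, the union has margin $\gamma_0/\sqrt B$.

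The value of an example depends only on its own block, and an update changes only that block. An example chosen by Largest Error, Smallest Error or the lexicographic rule is also the one that this rule would choose within its block. Moreover, the algorithm cannot stop while any block contains a mistake. Each block therefore undergoes a complete run of its own, and the risks of the blocks add up.

## III. Results

### A. No Oracle Compresses in Dimension Three

The idea is to use a single vector $h$ that almost undoes each update. What remains of the updates traces a parabola, and each new example cuts off exactly one point of it.

**Lemma 1.** *For every integer $T\ge1$ there are distinct vectors $g,h,x_0,\dots,x_{T-1}$ in the unit ball of $\mathbb R^3$, with margin $1/(6\sqrt T)$ and with $g$ lexicographically largest, such that the points*
$$w_k=g+\sum_{t<k}(x_t+h)$$
*have the following properties. For $k<T$, the only mistake of $w_k$ is $x_k$, and the only mistake of $w_k+x_k$ is $h$. The point $w_T$ has no mistake.*

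*Proof.* Write $\mathbb R^3=\mathbb R^2\times\mathbb R$. Put $\mu=1/(2\sqrt T)$, $p=(1,0)$ and $D=(\mu,\mu)$. Define $\xi_t\in\mathbb R^2$ by
$$\langle\xi_t,p\rangle=t^2-\tfrac12,\qquad\langle\xi_t,D\rangle=-2t.$$
For a small $\varepsilon>0$, set
$$g=(p,0),\qquad h=(D,-1),\qquad x_t=\big(\varepsilon\xi_t,\ 1+\varepsilon(2t+1)\big).$$
In the estimates below, $T$ is fixed and $\varepsilon\to0$.

We have $w_k=(p+kD+O(\varepsilon),\ \varepsilon k^2)$, and hence
$$\langle w_k,x_t\rangle=\varepsilon\big((k-t)^2-\tfrac12\big)+O(\varepsilon^2).$$
This is negative for $k=t$ and positive otherwise. The remaining values are
$$\langle w_k,h\rangle=\mu+2k\mu^2+O(\varepsilon)>0,$$
$$\langle w_k+x_k,h\rangle=\mu+2k\mu^2-1+O(\varepsilon)<0\qquad(k<T),$$
$$\langle w_k+x_k,x_t\rangle=1+O(\varepsilon)>0.$$
The value of $g$ is at least $1-O(\varepsilon)$ at all these points. Also, $g$ has the largest first coordinate.

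The vector $(1,0,\mu/2)$ has norm at most $\sqrt{17}/4$ and gives every example a value of at least $\mu/2-O(\varepsilon)$. All examples have norm below $5/4$. Dividing them by $5/4$ preserves all signs and gives the stated margin. ∎

**Theorem 1.** *For every $\gamma\le1/6$ there is a sample in $\mathbb R^3$ with margin $\gamma$ and at least $1/(36\gamma^2)$ distinct examples, all of which become cuts, whatever the oracle. If any example other than the first cut is deleted, the output misclassifies it.*

*Proof.* Apply Lemma 1 with $T=\lfloor1/(36\gamma^2)\rfloor$. The first cut is $g$. From then on there is only one mistake to choose from, so the updates are $x_0,h,x_1,h,\dots,x_{T-1},h$. Without $x_k$ the run stops at $w_k$, and without $h$ it stops at $w_0+x_0$. ∎

This construction uses small differences between the norms of the examples. One more dimension removes the need for them, so normalizing the data is no remedy.

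**Proposition 2.** *Lemma 1 holds for unit vectors in $\mathbb R^4$, with margin $1/(9\sqrt T)$, if $h$ is replaced by a pair $h_+,h_-$. The mistakes of $w_k+x_k$ are then $h_+$ and $h_-$, and after an update with either one, the other is the only mistake.*

*Proof.* Keep $\mu,p,D$ and put $\omega_t=4^{-t}$. Let
$$g=(p,0,0),\qquad h_\pm=(D/2,\,-1/2,\,\pm\kappa),\qquad x_t=(\varepsilon^2\xi_t,\ \zeta_t,\ \varepsilon\omega_t),$$
where $\kappa,\zeta_t>0$ make the norms equal to one. Define $w_k$ with $h=h_++h_-$. Then $\langle w_k,x_t\rangle=\varepsilon^2V(k,t)+O(\varepsilon^4)$, where
$$V(k,t)=\langle p+kD,\xi_t\rangle+\sum_{j<k}\big(\omega_j\omega_t-\omega_j^2/2\big).$$

Choose $\xi_t$ so that $\langle D,\xi_t\rangle=\omega_t^2/2$ and $V(t,t)=-\omega_t^2/2$. Then
$$V(k+1,t)-V(k,t)=\omega_t^2-(\omega_k-\omega_t)^2/2.$$
This increment is below $-\omega_t^2$ for $k<t$, equals $\omega_t^2$ for $k=t$, and is positive for $k>t$. Hence $V(k,t)>0$ whenever $k\ne t$.

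Put $\beta_k=\langle p+kD,D\rangle/2$, which is positive, and is below $1/2$ for $k<T$. Up to $O(\varepsilon)$, both $h_\pm$ have value $\beta_k$ at $w_k$ and $\beta_k-1/2$ at $w_k+x_k$. An update with one of them raises its own value by $1$. It lowers the value of the other, since $\langle h_+,h_-\rangle=(\|D\|^2-1)/2<0$.

At these intermediate points each $x_t$ has value close to $1$ or $1/2$, and $g$ always has positive value. The vector $(1,0,\mu/2,0)$ gives the margin. ∎

### B. No Oracle Attains the Optimal Risk

On the set of Lemma 1, the run stops at the first $x_k$ that is missing from the sample. This turns the algorithm into a coupon collector.

**Theorem 2.** *For every oracle and all $d\ge3$, $\gamma\le1/12$ and $n\ge40$,*
$$R(d,\gamma,n)\ \ge\ c\,\frac dn\,\ln\Big(1+\frac{\min\{n,\gamma^{-2}\}}d\Big).$$
*The same bound holds for the Perceptron that cycles through the sample in its given order until convergence.*

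*Proof.* Put
$$B=\min\Big\{\Big\lfloor\frac d3\Big\rfloor,\Big\lfloor\frac1{72\gamma^2}\Big\rfloor,\Big\lfloor\frac n{40}\Big\rfloor\Big\},\qquad T=\min\Big\{\Big\lfloor\frac1{36B\gamma^2}\Big\rfloor,\Big\lfloor\sqrt{\frac n{10B}}\Big\rfloor\Big\}.$$
Then $B\ge1$ and $T\ge2$, and $B$ orthogonal copies of the set of Lemma 1 have margin $\gamma$.

In each copy, give mass $q=\ln T/(4n)$ to each $x_t$, mass $3/n$ to $h$, and mass $9T^2/n$ to $g$. The vectors other than $g$ have total mass at most $T^2/n$, so all copies together have mass at most one. Add the remainder to one of the vectors $g$.

Fix a block and reveal the multiplicities of $x_0,x_1,\dots$ in turn. Given the earlier ones, each remaining draw equals $x_t$ with probability at most $q/(1-Tq)\le2q$. Thus $x_t$ is absent with conditional probability at least
$$(1-2q)^n\ge e^{-4qn}=1/T.$$
It follows that some $x_t$ is absent with probability at least $1-1/e$.

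The probability that $g$ or $h$ is absent is at most $e^{-36}+e^{-3}$. The probability that the first example drawn from the block is not $g$ is at most $1/10$; this matters only for the cyclic Perceptron. So with probability at least $2/5$, the block follows the run of Theorem 1 and stops at an absent $x_t$, which it misclassifies. Summing over the blocks,
$$R\ge\frac{B\ln T}{10n}.$$

Let $m=\min\{n,\gamma^{-2}\}$. If $B=\lfloor d/3\rfloor$, then $T\ge\max\{2,c\sqrt{m/d}\}$, and the claim follows. Otherwise $B\ge cm\ge cd\ln(1+m/d)$. ∎

Using Proposition 2 instead of Lemma 1, the same proof gives Theorem 2 for unit-norm data in dimension $d\ge4$, with different absolute constants.

### C. The Exact Rate for the Deterministic Oracles

In $\mathbb R^3$, Theorem 2 gives a risk of order $\log(1/\gamma)/n$ for large $n$, whereas Proposition 1 allows $\gamma^{-2}/n$. It is the upper bound that is correct.

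The reason is that Largest Error and Smallest Error reveal which examples are *absent*. We make each call test one rare example, called a probe. If the probe is absent, the oracle returns a frequent example instead, and the run moves into a region where the probe remains misclassified. A run of length $H$ then collects a number of absent examples proportional to $H$.

**Lemma 2.** *Fix an integer $H\ge1$ and either Largest Error or Smallest Error. There is a subset of the unit ball of $\mathbb R^3$ with margin $1/(12\sqrt H)$ and the following property.*

*It consists of one probe $u_\tau$ for each binary word $\tau$ of length less than $H$, and at most $3\cdot2^H$ auxiliary vectors. Suppose that $S$ consists of all the auxiliary vectors and any subset of the probes. Define a word $\sigma$ of length $H$ recursively: the letter following a prefix $\tau$ is $1$ if $u_\tau\in S$, and $0$ otherwise. Then the output on $S$ misclassifies $u_\tau$ whenever $\tau0$ is a prefix of $\sigma$.*

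The proof is in the Appendix.

**Theorem 3.** *With Largest Error or Smallest Error, for all $d\ge3$, $\gamma\le1/12$ and $n\ge40$,*
$$\frac cn\min\{\gamma^{-2},\ d\ln(1+n/d)\}\ \le\ R(d,\gamma,n)\ \le\ \frac Cn\min\{\gamma^{-2},\ d\ln(1+n/d)\}.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, put
$$B=\min\Big\{\Big\lfloor\frac d3\Big\rfloor,\Big\lfloor\frac1{144\gamma^2}\Big\rfloor,\Big\lfloor\frac n{40}\Big\rfloor\Big\},\qquad H=\min\Big\{\Big\lfloor\frac1{144B\gamma^2}\Big\rfloor,\Big\lfloor\log_{40}\frac nB\Big\rfloor\Big\}.$$
Both are at least one, and $B$ orthogonal copies of the set of Lemma 2 have margin $\gamma$.

Give each probe mass $1/(4n)$ and each auxiliary vector mass $(H+5)/n$. One block then has mass at most
$$2^H(3H+16)/n\le40^H/n\le1/B.$$
Add the remaining mass to any auxiliary vector.

Fix a block, and let $Z$ be the number of zeros in its word $\sigma$. Reveal the multiplicities of the probes along $\sigma$ one at a time. The probes already examined have total mass at most $1/2$, so each remaining draw hits the next probe with probability at most $1/(2n)$. That probe is therefore absent with conditional probability at least $1/2$, and $\mathbb EZ\ge H/2$.

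Some auxiliary vector of the block is absent with probability at most $3\cdot2^He^{-H-5}<1/10$. Otherwise Lemma 2 applies, and the block contributes at least $Z/(4n)$ to the risk. As $Z\le H$, its expected contribution is at least $(H/2-H/10)/(4n)$. Hence
$$R\ge\frac{BH}{10n}.$$

It remains to estimate $BH$.

- If $B$ or $H$ equals its term involving $\gamma$, then $BH\ge1/(288\gamma^2)$.
- If $B=\lfloor n/40\rfloor$, then $BH\ge n/80\ge d\ln(1+n/d)/80$.
- Otherwise $B=\lfloor d/3\rfloor\ge d/5$ and $H\ge\frac12\log_{40}(n/B)$, with $n/B\ge1+n/d$.

Each case gives the claim. ∎

In particular, in $\mathbb R^3$ the compression bound $1/(\gamma^2n)$ is attained up to a constant once $n\ge\exp(\gamma^{-2})$. On the same distributions, the SVM has expected risk at most $3/(n+1)$.

### D. The Plane

Planar experiments could not have revealed these effects. A planar sample with positive margin spans a cone generated by at most two of its examples, and a vector that classifies these two correctly classifies the whole cone correctly. An oracle that returns these generators therefore makes at most three cuts, counting the initial one.

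Moreover, among $n+1$ examples, at most two lie outside the cone of the others. Every consistent learner thus has expected risk at most $2/(n+1)$. Theorems 1–3 all fail for $d=2$.

## IV. Conclusion and Future Directions

From dimension three on, a working set of cutting planes gives the Perceptron no worst-case advantage in compression. With either deterministic oracle of [1], its worst-case risk is as large as the two classical upper bounds permit. The dimension-dependent logarithm can be removed by using the SVM [9], or by taking a majority vote of three independently trained copies [13].

We have not determined the risk under Random Error. It lies between the bounds of Theorem 2 and Proposition 1, which match when $\gamma^{-2}\le d$ or $\gamma^{-2}\ge n$. In addition, the construction behind Theorem 3 uses unequal norms and extremely fine coordinates. We leave open whether the same rate holds for normalized data, or for data of moderate bit length.

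## Appendix: Proof of Lemma 2

The run will walk down a binary tree, making three updates per edge. The first tests a probe. The second steers the iterate towards the appropriate child. The third uses a fixed vector $h$, as in Lemma 1.

### A. Encoding the Tree on a Parabola

The vertices are the binary words of length at most $H$. We identify an edge with its lower endpoint $e$, and write $e^-$ for its upper endpoint.

Number the vertices by consecutive integers $\varphi_\sigma$ in in-order: first the subtree of $\sigma0$, then $\sigma$, then the subtree of $\sigma1$. For $|\sigma|<H$, let $\ell_\sigma$ be the smallest number in the subtree of $\sigma0$, so that $1\le\varphi_\sigma-\ell_\sigma\le2^H-1$.

Consider the sequence that starts at $1/4$ and is generated by $\nu\mapsto\nu^2/8$. Its $i$th term is at most $4^{-i}$. We will assign its first $2^{H+1}-2$ terms to the edges; let $\nu_{\min}$ be the last of these. Put
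$$\theta=\begin{cases}1/2&\text{for Largest Error},\\ \nu_{\min}^2&\text{for Smallest Error}.\end{cases}$$
In the second case $\theta\le2^{-H-4}$.

Attach a monic quadratic to each edge:
$$Q_{\sigma0}(\varphi)=(\varphi-\varphi_\sigma)^2-\tfrac14,\qquad Q_{\sigma1}(\varphi)=(\varphi-\ell_\sigma+\tfrac12)(\varphi-\varphi_\sigma-\theta).$$
Neither vanishes at an integer. Among the vertices, $Q_{\sigma0}$ is negative only at $\sigma$, while $Q_{\sigma1}$ is negative exactly at $\sigma$ and on the subtree of $\sigma0$. Write $Q_e(\varphi)=\varphi^2+B_e\varphi+A_e$.

### B. The Examples

Put $\mu=1/(2\sqrt H)$ and $\rho=\sqrt{\mu/2}$. We define numbers $a_\sigma$ and $\nu_e$ level by level, starting from $a_\emptyset=1$.

Once the $a_\sigma$ of one level are known, list the edges leaving that level in nondecreasing order of $a_{e^-}$. Give them the next terms $\nu_e$ of the sequence, and set
$$\alpha_e=\frac{\rho^2\nu_e\big(1+(1-\theta)\nu_e\big)}{a_{e^-}},\qquad a_e=a_{e^-}+\mu+\alpha_e.$$
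Since $\sum_e\alpha_e\le\frac54\rho^2\sum_e\nu_e<\mu$, we have
$$1+|\sigma|\mu\le a_\sigma<1+(|\sigma|+1)\mu.$$
Thus $a_{e^-}$ is nondecreasing along the entire list of edges, across levels as well as within them.

For a small $\varepsilon>0$, define the intended iterates
$$w_\sigma=a_\sigma\,(1,\ \varepsilon^2\varphi_\sigma^2,\ \varepsilon\varphi_\sigma)$$
and the examples
$$g=w_\emptyset,\qquad h=(\mu,-\rho,-1),$$
$$x_e=\rho(1+\nu_e)\,(\varepsilon^2A_e,\ 1,\ \varepsilon B_e),\qquad y_e=w_e-w_{e^-}-x_e-h.$$
The probes are $u_\sigma=x_{\sigma1}$. The other $3\cdot2^H-1$ vectors are auxiliary. By definition, the updates $x_e,y_e,h$ lead from $w_{e^-}$ exactly to $w_e$.

As $\varepsilon\to0$,
$$g\to(1,0,0),\qquad x_e\to\big(0,\ \rho(1+\nu_e),\ 0\big),\qquad y_e\to(\alpha_e,\ -\rho\nu_e,\ 1).$$
These limits and $h$ are pairwise distinct. We will use only finitely many strict inequalities between limits, so all of them hold for a common small $\varepsilon$.

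The vector $(1,\ \mu/(3\rho),\ \mu/3)$ has norm below $1.07$, and gives every limiting example a value of at least $\mu/4$. All examples have norm below $5/4$. Dividing them by $5/4$, which only rescales the run, places them in the unit ball with margin $1/(12\sqrt H)$. We continue with the unscaled vectors.

### C. The Mistakes at Each Iterate

The example $g$ has positive value at all the points below, since their first coordinate is at least $1$ in the limit.

**At $w_\sigma$.** The values of $h$ and $y_f$ tend to $a_\sigma\mu>0$ and $a_\sigma\alpha_f>0$. For the examples $x_f$ we have the exact identity
$$\langle w_\sigma,x_f\rangle=\varepsilon^2\rho\,a_\sigma(1+\nu_f)\,Q_f(\varphi_\sigma).$$
The mistakes are therefore:

- the probes $u_\tau$ such that $\tau0$ is a prefix of $\sigma$;
- if $|\sigma|<H$, the two examples $x_{\sigma0}$ and $x_{\sigma1}$.

To compare the last two, note that $1\le1+\nu_f\le5/4$ and $Q_{\sigma0}(\varphi_\sigma)=-1/4$. For Largest Error, $Q_{\sigma1}(\varphi_\sigma)\le-3/4$. For Smallest Error, $-1/16\le Q_{\sigma1}(\varphi_\sigma)<0$. In both cases the oracle prefers $x_{\sigma1}$ to $x_{\sigma0}$.

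**At $w_{e^-}+x_e$.** This point tends to $(a_{e^-},\ \rho(1+\nu_e),\ 0)$. Every $x_f$ has positive limiting value, and that of $h$ is at least $\mu-\frac54\rho^2>0$. The value of $y_f$ tends to $\rho^2U(e,f)$, where
$$U(e,f)=\nu_f\left[\frac{a_{e^-}}{a_{f^-}}\big(1+(1-\theta)\nu_f\big)-1-\nu_e\right].$$
There are three cases.

- If $f$ precedes $e$ in the list, then $a_{e^-}\ge a_{f^-}$ and $\nu_e<\nu_f/2$, so $U(e,f)>0$.
- If $f=e$, then $U(e,e)=-\theta\nu_e^2$.
- If $f$ follows $e$, then $a_{e^-}\le a_{f^-}$ and $\nu_f\le\nu_e^2/8$, so $-2\nu_f<U(e,f)\le-\nu_f^2$.

Let $f$ follow $e$. For Largest Error,
$$U(e,e)=-\nu_e^2/2<-2\nu_f<U(e,f).$$
For Smallest Error,
$$U(e,f)\le-\nu_{\min}^2<U(e,e)<0.$$
In both cases the oracle selects $y_e$.

**At $w_{e^-}+x_e+y_e=w_e-h$.** This point tends to $(a_e-\mu,\ \rho,\ 1)$. Every $x_f$ has positive limiting value, and that of $y_f$ is at least $1-\rho^2\nu_f>0$. The value of $h$ tends to
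$$(a_e-\mu)\mu-\rho^2-1<\mu+H\mu^2-1<0.$$
So $h$ is the only mistake.

### D. The Run

The example $g$ has the largest first coordinate, so it is the first cut and the run reaches $w_\emptyset$.

Suppose the run is at $w_\tau$, where $\tau$ is a prefix of the word $\sigma$ of Lemma 2. Suppose also that the working set contains only $g$, possibly $h$, and the examples $x_f,y_f$ for edges $f$ on the path to $\tau$. None of these is a mistake of $w_\tau$. The misclassified probes attached to proper prefixes of $\tau$ are absent from $S$, by the definition of $\sigma$.

If $|\tau|<H$, the oracle therefore returns $x_e$, where $e=\tau1$ if $u_\tau\in S$ and $e=\tau0$ otherwise. After this update the working set has no mistake, because the edges on the path to $\tau$ precede $e$ in the list. The oracle is called again and returns $y_e$. Then $h$ is the only mistake, and the update with $h$ leads to $w_e$. This completes the induction.

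At $w_\sigma$ the only mistakes are the probes $u_\tau$ for which $\tau0$ is a prefix of $\sigma$. None of them is in $S$, so the algorithm stops and returns $w_\sigma$. ∎

## References

[1] U. Louche and L. Ralaivola, "From cutting planes algorithms to compression schemes and active learning," arXiv:1508.02986, 2015.

[2] H. D. Block, "The perceptron: a model for brain functioning. I," *Reviews of Modern Physics*, vol. 34, 1962.

[3] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Symposium on the Mathematical Theory of Automata*, 1962.

[4] V. Vapnik and A. Chervonenkis, *Theory of Pattern Recognition*. Nauka, 1974.

[5] S. Hanneke and A. Kontorovich, "Stable sample compression schemes: new applications and an optimal SVM margin bound," in *ALT*, 2021.

[6] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik–Chervonenkis dimension," *Machine Learning*, vol. 21, 1995.

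[7] S. Moran, I. Nachum, I. Panasoff and A. Yehudayoff, "On the Perceptron's compression," arXiv:1806.05403, 2018.

[8] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, vol. 36, 1989.

[9] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *COLT*, 2020.

[10] D. Haussler, N. Littlestone and M. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, vol. 115, 1994.

[11] P. Auer and R. Ortner, "A new PAC bound for intersection-closed concept classes," *Machine Learning*, vol. 66, 2007.

[12] S. Hanneke, "Refined error bounds for several learning algorithms," *Journal of Machine Learning Research*, vol. 17, 2016.

[13] D. Rawal and N. Zhivotovskiy, "Majority-of-three is optimal," arXiv:2606.13614, 2026.
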